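# Uniform Approximation with a Fixed Set of Harmonics

Claude

*Autonomous unpublished manuscript*

Let $W_p^r$ be the Sobolev class of periodic functions of $d$ variables, defined by the mixed derivative if $d\ge2$. We ask whether the span of $m$ harmonics, chosen once for the whole class, can approximate it in $L_q$ with the same order as the best $m$-dimensional subspace. Two cases are considered. (1) If $1\le p<2\le q\le\infty$ and $r>1/p$, the answer is yes in every dimension, and the uniform norm costs no additional logarithm. (2) If $2\le p<q$ and $r>1/2$, with $q<\infty$ when $d\ge2$, the answer is no: at least a positive power of $\log m$ is lost. The exact power is not determined.

## 1

Given a class $F$ of functions on $\mathbf T^d=(\mathbf R/\mathbf Z)^d$, we look for $m$ harmonics whose linear combinations approximate every member of $F$. Put $e(x):=e^{2\pi ix}$, and let $\mathcal T(\Lambda)$ be the complex span of the functions $e(k\cdot x)$, $k\in\Lambda$. The *trigonometric width*, introduced by Ismagilov [8], is
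$$d_m^T(F,L_q):=\inf_{\Lambda\subset\mathbf Z^d,\ |\Lambda|\le m}\ \sup_{f\in F}\ \operatorname{dist}_q(f,\mathcal T(\Lambda)).$$
It is the error of a cosine network whose inner weights are fixed in advance. Admitting all subspaces of dimension at most $m$ gives the Kolmogorov width $d_m\le d_m^T$. The basic question is whether the two widths have the same order.

The class $W_p^r$ consists of the convolutions $F_r*\varphi$, $\|\varphi\|_p\le1$, with the Bernoulli function
$$F_r(x):=\prod_{j=1}^d\Big(1+2\sum_{k\ge1}k^{-r}\cos(2\pi kx_j-\pi r/2)\Big).$$
For a vector $s$ of non-negative integers, put $|s|:=s_1+\dots+s_d$, and let $\mathcal T_s$ be the space of trigonometric polynomials of degree at most $2^{s_j}$ in $x_j$. The class $H_p^r$ consists of the sums $\sum_sf_s$ with $f_s\in\mathcal T_s$ and $\|f_s\|_p\le2^{-r|s|}$. Up to constants, this is the usual class with bounded mixed difference, and $W_p^r\subset CH_p^r$ (see [6]). The letter $C$ stands for positive constants depending only on fixed parameters such as $d,p,q,r$. We write $p':=p/(p-1)$ and
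$$\omega_m:=m^{-1}(\log m)^{d-1}.$$

Suppose for the moment that
$$r>\max(1/p,1/2),\quad\text{and either } d=1,\ 1\le p,q\le\infty,\quad\text{or } d\ge2,\ 1<p,q<\infty.\tag{1}$$
For $q\le\max(p,2)$, the harmonics from an interval or a hyperbolic cross are optimal in order. For $q>\max(p,2)$ they are not. In that range Kashin [9] ($d=1$) and Temlyakov (see [6, Section 4.3]) proved that
$$d_m(W_p^r,L_q)\asymp\omega_m^{\,r-(1/p-1/2)_+}.\tag{2}$$
Their subspaces are not spanned by harmonics.

Number-theoretic and random choices of harmonics were studied by Ismagilov [8], Maiorov [11], Makovoz [12], and Belinskii (see [1]). As far as we know, these methods have given the order (2) for $d_m^T$ only when $q\le p'$, even in one variable. Beyond that range linear methods lose a power of $m$, so the approximant must depend nonlinearly on $f$.

Makovoz [13, Theorem 1 and Example 2] applies random selection in the *uniform norm*. He pays the square root of a logarithm and suggests that such factors are removable. For a single function of one variable this can be done [1, 5], which settles the case $d=p=1$. In general, however, the harmonics found there depend on the function. For $d\ge2$, the uniform bounds in [16, Theorems 2.9, 2.11, 2.14] retain the factor $\sqrt{\log m}$ even with this freedom.

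Fixing the harmonics creates an arithmetic obstacle.

**EXAMPLE 1.** Let $d=1$, $p<q$, $|\Lambda|\le m$, and let $K_N$ be the Fejér kernel. If $\{1,\dots,2m\}\setminus\Lambda$ contains a progression $k+lh$, $|l|<N$, then $\psi(x):=e(kx)K_N(hx)$ is orthogonal to $\mathcal T(\Lambda)$. By duality, as in (21) below, the error on $W_p^r$ is at least
$$C^{-1}m^{-r}\|\psi\|_{p'}/\|\psi\|_{q'}\asymp m^{-r}N^{1/p-1/q}.$$
Szemerédi's theorem [15] provides such progressions with $N\to\infty$. Thus the order $m^{-r}$ cannot be attained.

Our main theorem shows that for $p<2$ neither this obstacle nor the uniform norm causes any loss.

**THEOREM 1.** *Let $d\ge1$, $1\le p<2\le q\le\infty$, $r>1/p$, and $\rho:=r-1/p+1/2$. Then*
$$d_m^T(W_p^r,L_q)\asymp d_m(W_p^r,L_q)\asymp\omega_m^{\,\rho}\qquad(p>1),\tag{3}$$
$$d_m^T(H_p^r,L_q)\asymp d_m(H_p^r,L_q)\asymp\omega_m^{\,\rho}(\log m)^{(d-1)/2}.\tag{4}$$
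*For $p=1$, relation (4) also holds with $W_1^r$ in place of $H_1^r$.*

For $p\ge2$ the obstacle can be made quantitative.

**THEOREM 2.** *Let $d\ge1$, $2\le p<q\le\infty$, and $r>1/p$. Then, for large $m$,*
$$d_m^T(W_p^r,L_q)\ge C^{-1}\omega_m^{\,r}(\log m)^\theta,\qquad\theta:=\log_2\frac{\|1+e(\cdot)\|_{p'}}{\|1+e(\cdot)\|_{q'}}>0.\tag{5}$$
*If $d=1$, then also*
$$d_m^T(W_p^r,L_q)\le Cm^{-r}(\log m)^{1/p}(\log\log m)^{5/p}.\tag{6}$$

Together with the classical results quoted above, these theorems answer the question.

**COROLLARY.** *Under the assumptions (1), $d_m^T(W_p^r,L_q)\asymp d_m(W_p^r,L_q)$ if and only if $p<2$ or $q\le p$.*

Theorem 1 rests on a finite-dimensional statement.

**THEOREM 3.** *Let $1\le p<2$ and $\beta>1/2$. For every integer $n\ge0$, every $0<\varepsilon\le1$, and every $1\le J\le L:=(n+1)^{d-1}$, there is a set $\Lambda\subset\mathbf Z^d$ with $|\Lambda|\le C\varepsilon2^nL$ such that*
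$$\operatorname{dist}_\infty\Big(\sum_{|s|=n}f_s,\ \mathcal T(\Lambda)\Big)\le C\varepsilon^{-\beta}\,2^{n(1/p-1/2)}\sqrt J\tag{7}$$
*whenever $f_s\in\mathcal T_s$, $\|f_s\|_p\le1$, and $\sum_s\|f_s\|_p^p\le J$. Here $C=C(p,\beta,d)$.*

We select harmonics at random, as in [12, 13], cut off the peaks of the error, and approximate the peaks again. Repeated truncation is a known device [4, 10]. The difficulty is to make the same selections work for a whole class. We show that the peaks, after centering, inherit uniformly small Fourier coefficients from the original function. This yields enough concentration to treat many functions at every step. For $d\ge2$ we also arrange that the errors from different $s$ have little overlap.

Section 2 contains the preparations, and Section 3 the proofs of Theorems 3 and 1. Theorem 2 is proved in Section 4. Its lower bound adapts the idea of Bourgain's example for the Walsh system, reported by Guédon, Mendelson, Pajor, and Tomczak-Jaegermann (see [7] and its references). Its upper bound is a direct consequence of [7].

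## 2

Let $\langle x\rangle$ be the distance from $x$ to $\mathbf Z$. The kernel $K_N(x)=\sum_{|l|<N}(1-|l|/N)e(lx)$ satisfies
$$0\le K_N(x)\le CN(1+N\langle x\rangle)^{-2},\qquad K_N(x)\ge N/3\quad\text{if }\langle x\rangle\le1/(2N).\tag{8}$$
Let $V_s(x):=\prod_j(2K_{2^{s_j+1}}-K_{2^{s_j}})(x_j)$ be the de la Vallée Poussin kernel.

For $|s|=n$, let $G_s\subset\mathbf T^d$ be the grid with step $2^{-s_j-2}$ in the $j$th variable. It is a group of order $M:=2^{n+2d}$. Norms and Fourier coefficients on $G_s$ refer to the normalized counting measure. For $B\subset G_s$, we write $\|c\|_B$ for the root mean square of $c$ over $B$.

By the Marcinkiewicz inequality, $\|f\|_{L_p(G_s)}\le C\|f\|_p$ for $f\in\mathcal T_s$. The operator
$$E_sc(x):=M^{-1}\sum_{y\in G_s}c(y)V_s(x-y)$$
recovers each $f\in\mathcal T_s$ from its values on $G_s$, and $\|E_sc\|_\infty\le C\|c\|_\infty$. It sends each character of $G_s$ to a multiple of a single harmonic.

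**LEMMA 1.** *For $0<\varepsilon\le1$ there is a set $\Lambda\subset\widehat G_s$ with $|\Lambda|\le\varepsilon M$ such that, for $2\le p<\infty$ and all $c:G_s\to\mathbf C$,*
$$\operatorname{dist}_\infty(c,\mathcal T(\Lambda))\le C(\zeta\log^{5/2}\zeta)^{2/p}\|c\|_p,\qquad\zeta:=2+\sqrt{\varepsilon^{-1}\log M}.$$

*Proof.* We use the following theorem from [7]. From any $M$ orthonormal functions bounded by 1, and for any $1<k<M$, one can delete at most $k$ so that $\|\psi\|_2\le C\zeta_0\log^{5/2}\zeta_0\,\|\psi\|_1$ on the span of the rest, where $\zeta_0=2+\sqrt{(M/k)\log k}$.

Let $\Lambda$ be the set of deleted characters for $k=[\varepsilon M]$. If $k<2$, take $\Lambda=\emptyset$ and use $\|\psi\|_2\le\sqrt M\|\psi\|_1$; the case $k=M$ is trivial. Since $\|\psi\|_{p'}\le\|\psi\|_1^{1-2/p}\|\psi\|_2^{2/p}$, the lemma follows by duality. ∎

From now until the end of the proof of Lemma 4, we fix an integer $t\ge1$ and a number $A\ge1$, and suppose that $n$ is large in terms of $t,A,d$. Put
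$$S:=\{s:|s|=n,\ s_1\ge n/d\},\qquad Q:=2^{[n/d]}.$$
Note that $|S|\le L$. We divide $\mathbf T^d$ into $Q$ slabs, numbered by $i(y):=[Qy_1]\in\mathbf Z_Q$. On a cyclic group we put $w(u):=(1+|u|)^{-2}$, where $|u|$ is the cyclic distance to zero. Convolution on such a group is unnormalized, so $\sum w\le C$ and $w*w\le Cw$.

For $s\in S$, the step of $G_s$ in the first variable is at most $1/Q$. Hence (8) gives
$$M^{-1}\sum_{y\in G_s,\ i(y)=i}|V_s(x-y)|\le Cw(i-i(x)).$$
Therefore, for any functions $z_s$ on $G_s$,
$$\Big\|\sum_{s\in S}E_sz_s\Big\|_\infty\le C\max_i\sum_{s\in S}\ \max_{i(y)=i}|z_s(y)|.\tag{9}$$

We now group the slabs in a different way for each $s$. Choose odd positive integers $\nu_s$, $s\in S$, satisfying no relation $\sum l_s\nu_s=0$ with integers $|l_s|\le n^A$ of which between 1 and $2t+1$ are non-zero. If we choose them successively, at most $(3n^AL)^{2t+1}$ values are excluded at each step. We can thus take $\nu_s\le n^C$, so that
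$$(2t+1)\,n^A\max_s\nu_s<Q.\tag{10}$$
In particular, there are no such relations modulo $Q$.

For a power of two $R\le n^A$, define
$$u_s(i):=[R\nu_si/Q]\bmod R,\qquad B_{s,u}:=\{y\in G_s:u_s(i(y))=u\},\quad u\in\mathbf Z_R.$$
We call the sets $B_{s,u}$ the *clusters of order $R$*. They have the following properties.

(i) The clusters of order $2R$ refine those of order $R$.

(ii) Adding $\mathbf e_1/R$ to $y$, where $\mathbf e_1=(1,0,\dots,0)$, adds the odd number $\nu_s$ to its label $u$. So each cluster contains exactly one point from each coset of the subgroup generated by $\mathbf e_1/R$.

(iii) If $y\in B_{s,u}$, then $\nu_sy_1\in[u/R,(u+2)/R)$ modulo 1, by (10).

**LEMMA 2.** *Let $b_s:\mathbf Z_R\to[0,1]$, $s\in S$, have mean values $\bar b_s$ with $\sum_s\bar b_s\le1$. Put $\lambda(y):=\sum_sb_s(u_s(i(y)))$. Then the mean of $\lambda^{2t}$ over any cluster of order $R$ is at most $C(t)$.*

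*Proof.* Let $i$ be uniformly distributed on $\mathbf Z_Q$. By (8), the indicator of the event $u_s(i)=u$ is at most
$$(3/R)\,K_R\big(\nu_si/Q-(u+\tfrac12)/R\big).$$
Multiply $k\le2t+1$ such bounds, with distinct $s$, and average over $i$. By the choice of the $\nu_s$, only the product of the constant terms survives. Hence $k$ prescribed labels occur with probability at most $(3/R)^k$.

All slabs contain equally many points of $G_s$. Averaging over $B_{s,u}$ therefore amounts to conditioning on $u_s(i)=u$, an event of probability $1/R$. Under this condition, a product of $k\le2t$ factors $b_{s'}(u_{s'}(i))$ with distinct $s'\ne s$ has mean at most $3^{k+1}\prod\bar b_{s'}$.

Now expand $\big(\sum_{s'\ne s}b_{s'}(u_{s'}(i))\big)^{2t}$ and drop repeated factors, which are at most 1. Each partition of $\{1,\dots,2t\}$ into classes of equal indices contributes at most $3^{2t+1}$. The remaining summand $b_s(u)$ of $\lambda$ is at most 1. ∎

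Next we split a function into pieces with few harmonics, in a way that respects the clusters. Fix $s$ and $R$, and write $G,B_u,\nu$ for $G_s,B_{s,u},\nu_s$. Let $\Gamma:=\{\kappa\in\widehat G:R\mid\kappa_1\}$, so that $|\Gamma|=M/R$. For $\kappa\in\Gamma$ put
$$P_\kappa c(y):=M^{-1}\sum_{z\in G}c(z)K_R(\nu(y_1-z_1))\,e(\kappa\cdot(y-z)).\tag{11}$$
This operator multiplies the Fourier coefficient at $\kappa+l\nu\mathbf e_1$ by $1-|l|/R$ for $|l|<R$, and annihilates the other coefficients.

**LEMMA 3.** *We have $\sum_\kappa P_\kappa c=c$ and, for all scalars $\xi_\kappa$,*
$$\|P_\kappa c\|_\infty\le R\|\hat c\|_\infty,\qquad\Big\|\sum_\kappa\xi_\kappa P_\kappa c\Big\|_2^2\le R\|\hat c\|_\infty^2\sum_\kappa|\xi_\kappa|^2.\tag{12}$$
*If $a(u):=\|c\|_{B_u}$, then*
$$\Big(\sum_\kappa|P_\kappa c(y)|^2\Big)^{1/2}\le C(w*a)(u),\qquad y\in B_u.\tag{13}$$

*Proof.* Since $\nu$ is odd, a given frequency has the form $\kappa+l\nu\mathbf e_1$, $\kappa\in\Gamma$, exactly for the $l$ in one residue class modulo $R$. The weights $(1-|l|/R)_+$ add up to 1 over this class, and to $R$ over all $l$. This gives the identity and the first inequality in (12). The second follows by Parseval's identity and convexity.

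By (ii), the characters in $\Gamma$ form an orthonormal basis on each cluster $B_{u'}$. The contribution of $B_{u'}$ to (11) is $R^{-1}e(\kappa\cdot y)$ times the $\kappa$th coefficient, in this basis, of $z\mapsto c(z)K_R(\nu(y_1-z_1))$. By (iii) and (8), the kernel here is at most $CRw(u-u')$. So this contribution has $\ell_2(\Gamma)$ norm at most $Cw(u-u')a(u')$. Summing over $u'$ proves (13). ∎

## 3

The next lemma is the main step. For $d=1$ only its simplest case is needed, in which $R=1$ and $b,\lambda$ are constants.

**LEMMA 4.** *Fix $s\in S$, a power of two $R\le n^A$, and $n^{-A}\le\varepsilon\le1$. Suppose we are given at most $\exp(n^A)$ triples $(c,b,\lambda)$, where $c:G\to\mathbf C$, $b:\mathbf Z_R\to(0,\infty)$, and $\lambda:G\to(0,\infty)$, such that*

(a) *$\|c\|_{B_u}\le b(u)$ for all $u$, and $w*b\le Ab$;*

(b) *$\|\hat c\|_\infty\le M^{-1/3}\min b$;*

(c) *the mean of $\lambda^{2t}$ over each $B_u$ is at most 1.*

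*Then there is one set $\Lambda\subset\widehat G$, $|\Lambda|\le8\varepsilon M$, such that in each triple $c=v+z+c^*$, where $v\in\mathcal T(\Lambda)$ and*
$$|z(y)|\le C\varepsilon^{-1/2-1/(2t)}\frac{b(u)}{\lambda(y)}\quad(y\in B_u),\qquad\|c^*\|_2\le2^{1-\sqrt n}\max b.\tag{14}$$

*Proof.* By scaling $c$ and $b$, we may assume that $\min b=1$ in every triple. Put
$$I:=[\sqrt n],\qquad\varepsilon_j:=\varepsilon(j+1)^{-2},\qquad\alpha_j:=n^{(4A+3)j}M^{-1/3}.$$
Since $M\ge2^n$ and $n$ is large,
$$\varepsilon_j^{-1}\le n^{A+1}\quad(j<I),\qquad\alpha_j\le2^{-I}M^{-1/4}\quad(j\le I).\tag{15}$$
For all triples simultaneously, we shall construct residuals $c^{(0)}=c,c^{(1)},\dots,c^{(I)}$ satisfying
$$\|c^{(j)}\|_{B_u}\le2^{-j}b(u)\quad\text{for all }u,\qquad\|\widehat{c^{(j)}}\|_\infty\le\alpha_j.\tag{16}$$
For $j=0$ this is our assumption. Suppose that $j<I$ and that the $c^{(j)}$ have been fixed.

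*Selection.* Let $g=(g_\kappa)_{\kappa\in\Gamma}$ be a standard Gaussian vector, the same for all triples. With $\Phi$ the normal distribution function, set
$$\mu_\kappa:=\frac2{\varepsilon_j}\Big(1-\frac{\Phi(g_\kappa)}{\varepsilon_j}\Big)_+.$$
Then $\mathbf E\mu_\kappa=1$, $0\le\mu_\kappa\le2/\varepsilon_j$, and $\operatorname{var}\mu_\kappa\le2/\varepsilon_j$. Also, $\mu_\kappa\ne0$ with probability $\varepsilon_j$, and $\mu_\kappa$ is an $\varepsilon_j^{-2}$-Lipschitz function of $g_\kappa$. Define
$$v_j:=\sum_\kappa\mu_\kappa P_\kappa c^{(j)},\qquad Z:=c^{(j)}-v_j=\sum_\kappa(1-\mu_\kappa)P_\kappa c^{(j)}.$$
The spectrum of $v_j$ lies in
$$\Lambda_j:=\{\kappa+l\nu\mathbf e_1:\mu_\kappa\ne0,\ |l|<R\},$$
a set that does not depend on the triple. Since $\mathbf E|\Lambda_j|\le2\varepsilon_jM$, we have $|\Lambda_j|\le4\varepsilon_jM$ with probability at least $1/2$.

Let $\sigma:=2^{-j}\varepsilon_j^{-1/2}$ and $y\in B_u$. The variable $Z(y)$ is a sum of independent centered terms. By (13), (16), and (a), their total variance is at most $C\sigma^2b(u)^2$. By (12) and (15), each term has modulus at most $2R\alpha_j/\varepsilon_j\le\sigma b(u)$. Bernstein's inequality, applied to the real and imaginary parts, gives
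$$\mathbf E|Z(y)|^{2t+2}\le C(\sigma b(u))^{2t+2}.\tag{17}$$

*Truncation.* Let $X(y)$ be the point nearest to $Z(y)$ in the disk with center 0 and radius $\Theta\sigma b(u)/\lambda(y)$, where $\Theta$ will be chosen shortly. Put
$$Y:=Z-X,\qquad z_j:=X-\mathbf EX,\qquad c^{(j+1)}:=Y-\mathbf EY.$$
Because $\mathbf EZ=0$, we have
$$c^{(j)}=v_j+z_j+c^{(j+1)},\qquad|z_j(y)|\le2\Theta\sigma b(u)/\lambda(y).\tag{18}$$
Now $|Y|\le|Z|$, and $Y$ vanishes when $Z$ lies in the disk. Hence $|Y|\le|Z|^{t+1}\big(\lambda/(\Theta\sigma b(u))\big)^t$. By (17) and (c),
$$\mathbf E\|c^{(j+1)}\|_{B_u}^2\le\mathbf E\|Y\|_{B_u}^2\le C\Theta^{-2t}\sigma^2b(u)^2.$$
Taking $\Theta:=C\varepsilon_j^{-1/(2t)}$ with $C$ large enough, we obtain
$$\mathbf E\|c^{(j+1)}\|_{B_u}\le2^{-j-2}b(u).\tag{19}$$
Moreover, every Fourier coefficient of $c^{(j+1)}$ has expectation zero.

*Concentration.* The identity minus the projection onto a disk is a 1-Lipschitz map. So, by (12), the map $g\mapsto c^{(j+1)}\in L_2(G)$ has Lipschitz constant at most $\sqrt R\,\varepsilon_j^{-2}\alpha_j$. Since $\|\cdot\|_{B_u}\le\sqrt R\,\|\cdot\|_2$, each of the real functions
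$$\|c^{(j+1)}\|_{B_u},\qquad\operatorname{Re}\widehat{c^{(j+1)}}(k),\qquad\operatorname{Im}\widehat{c^{(j+1)}}(k)$$
of $g$ has Lipschitz constant at most $\ell:=R\varepsilon_j^{-2}\alpha_j$.

An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\tau\ell$ with probability at most $2e^{-\tau^2/2}$ [3, Theorem 5.6]. Take $\tau=n^A$. Over all triples there are at most $3M\exp(n^A)$ functions to consider, and
$$6M\exp(n^A-n^{2A}/2)<1/2.$$
We can therefore fix $g$ so that $|\Lambda_j|\le4\varepsilon_jM$ and all the deviations are at most $n^A\ell$. By (15),
$$2n^A\ell\le2n^{4A+2}\alpha_j\le\alpha_{j+1}\le2^{-j-2}.$$
Together with (19) and $b\ge1$, this proves (16) for $j+1$.

Finally, let $\Lambda:=\bigcup_{j<I}\Lambda_j$, $v:=\sum_{j<I}v_j$, $z:=\sum_{j<I}z_j$, and $c^*:=c^{(I)}$. Then $|\Lambda|\le8\varepsilon M$. The estimates (14) follow from (16) and (18), because $\sum_j2^{-j}(j+1)^{1+1/t}<\infty$. ∎

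*Proof of Theorem 3.* Every $s$ with $|s|=n$ has a coordinate at least $n/d$. Splitting the sum into $d$ parts and permuting the variables, we may suppose that it runs over $S$. Put $\gamma:=1/p-1/2>0$, and choose an integer $t\ge1$ with $\beta_0:=1/2+1/(2t)<\beta$.

For a function $c$ on $G_s$, define its *mass* by
$$\mathfrak m(c):=\sum_{y\in G_s}|M^{-1/2}c(y)|^p.$$
Then $\|c\|_2\le\mathfrak m(c)^{1/p}$. Let $c_s$ be the restriction of $(CM^\gamma)^{-1}f_s$ to $G_s$. For a suitable $C$, the Marcinkiewicz inequality gives
$$\mathfrak m(c_s)\le1,\qquad\sum_s\mathfrak m(c_s)\le J.\tag{20}$$
We must approximate $\sum_sE_sc_s$ with error $C\varepsilon^{-\beta}\sqrt J$, using on each grid at most $C\varepsilon M$ characters that do not depend on $(c_s)$.

*Step 1: reduction to a finite family.* On each grid we include the set from Lemma 1. It approximates every $c$ with uniform error at most $C(n+1)\varepsilon^{-\beta_0}\|c\|_2$. These sets alone give a total error of at most $C(n+1)^d\varepsilon^{-\beta_0}$. We may thus assume that $n$ is large and that $\varepsilon\ge n^{-d/(\beta-\beta_0)}$. The same sets handle, at a total cost of $C\varepsilon^{-\beta_0}$, any remainders whose $L_2(G_s)$ norms are at most $2n^{-d}$.

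Define $\eta$ by $(2\eta)^{1-p/2}=n^{-d}$. Round the real and imaginary parts of $M^{-1/2}c_s(y)$ toward zero to multiples of $\eta$. This preserves (20). Each value changes by at most $\min(2\eta,M^{-1/2}|c_s(y)|)$, so $c_s$ changes by at most $n^{-d}$ in $L_2(G_s)$.

From now on the $c_s$ denote the rounded functions. Each has at most $\eta^{-p}$ non-zero values, of modulus at most $\sqrt M$. The number of possible families $(c_s)$ is at most
$$\big(M(2/\eta+1)^2\big)^{L\eta^{-p}}\le\exp(n^C).$$

Increase $J$ by a factor of at most two, so that it is a power of two. Let $j_*\ge0$ be the least integer with $2^{j_*\gamma/2}\ge L$, and put $R_j:=2^jJ$ for $0\le j\le j_*$. Choose $A=A(p,\beta,d)$ so large that there are at most $\exp(n^A)$ families, that $R_{j_*}\le n^A$ and $\varepsilon(j_*+1)^{-2}\ge n^{-A}$, and that $w*w\le Aw$ and $\sum w\le A$. We use the clusters corresponding to these $t$ and $A$.

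*Step 2: decomposition.* We use a Calderón–Zygmund stopping rule. For $j<j_*$, call a cluster $B\subset G_s$ of order $R_j$ *heavy* if $\mathfrak m(c_s1_B)\ge2^{-j}$. Select the maximal heavy clusters, and also the clusters of order $R_{j_*}$ that lie in no heavy cluster. By (i), the selected clusters partition $G_s$. Accordingly $c_s=\sum_jc_{s,j}$, where $c_{s,j}$ is the part of $c_s$ on the selected clusters of order $R_j$.

A selected cluster of order $R_j$ carries mass at most $2^{1-j}$. For $j=0$ this follows from (20), and for $j>0$ it holds because the parent cluster is not heavy. Thus, for the clusters of order $R_j$,
$$a_{s,j}(u):=\|c_{s,j}\|_{B_{s,u}}\le\sqrt{R_j}\,2^{(1-j)/p}\le2\sqrt J\,2^{-j\gamma}.$$
Over all $s$, the number of selected clusters of order $R_j$ is at most $R_j$ if $j<j_*$, by (20). For $j=j_*$ it is at most $LR_j\le2^{j\gamma/2}R_j$. With $H_j:=\sqrt J\,2^{-j\gamma/2}$, we get
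$$a_{s,j}\le2H_j,\qquad\sum_s\bar a_{s,j}\le2H_j.$$

*Step 3: approximation.* Set
$$b_{s,j}:=w*a_{s,j}+H_j/L,\qquad\lambda_j(y):=\frac1{C_1H_j}\sum_sb_{s,j}(u_s(i(y))).$$
We check the hypotheses of Lemma 4 for $(c_{s,j},b_{s,j},\lambda_j)$. Condition (a) follows from $w(0)=1$ and the choice of $A$. Condition (b) holds for large $n$, since
$$\|\hat c_{s,j}\|_\infty\le\eta^{-p}M^{-1/2},\qquad\min b_{s,j}\ge1/(2L^2).$$
Finally, $b_{s,j}\le CH_j$ and $\sum_s\bar b_{s,j}\le CH_j$. Hence Lemma 2 gives (c) if $C_1=C_1(t)$ is large enough.

For each pair $(s,j)$, apply Lemma 4 to the triples arising from all the rounded families, with $\varepsilon(j+1)^{-2}$ in place of $\varepsilon$. Altogether this uses at most $C\varepsilon M$ characters on each grid. We obtain $c_{s,j}=v_{s,j}+z_{s,j}+c^*_{s,j}$.

Both $b_{s,j}(u_s(i(y)))$ and $\lambda_j(y)$ are constant on each slab. So (9), (14), and the definition of $\lambda_j$ give
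$$\Big\|\sum_sE_sz_{s,j}\Big\|_\infty\le C\varepsilon^{-\beta_0}(j+1)^2H_j.$$
The sum over $j$ is at most $C\varepsilon^{-\beta_0}\sqrt J$. For large $n$ we also have
$$\Big\|\sum_jc_{s,j}^*\Big\|_2\le C2^{-\sqrt n}\sqrt J\le n^{-d}.$$
These remainders, together with the rounding errors, are handled by Step 1. This proves (7). ∎

*Proof of Theorem 1.* It suffices to bound $d_m^T$ from above in $L_\infty$ and $d_m$ from below in $L_2$. Since $\rho>1/2$, we can fix $\beta\in(1/2,\rho)$.

For $f\in H_p^r$, Theorem 3 with $J=L$ approximates the layer $\sum_{|s|=n}f_s$ with error $C\varepsilon^{-\beta}2^{-n\rho}\sqrt L$. This also covers $W_1^r$.

Let now $1<p<2$ and $f=F_r*\varphi\in W_p^r$. Fix $p_1\in(p,2)$, and let $\delta_s$ be the Fourier projection onto the block $[2^{s_j-1}]\le|k_j|<2^{s_j}$, $j=1,\dots,d$. Temlyakov's inequality [16, Theorem 1.6] states that
$$\sum_s2^{|s|(p/p_1-1)}\|\delta_s\varphi\|_{p_1}^p\le C\|\varphi\|_p^p.$$
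Since $\|\delta_sf\|_{p_1}\le C2^{-r|s|}\|\delta_s\varphi\|_{p_1}$ and $p_1>p$, it follows that
$$\Big(\sum_{|s|=n}\|\delta_sf\|_{p_1}^{p_1}\Big)^{1/p_1}\le C2^{-n(r-1/p+1/p_1)}.$$
Theorem 3, with exponent $p_1$ and $J=1$, approximates this layer with error $C\varepsilon^{-\beta}2^{-n\rho}$.

In both cases the series of layers converges uniformly, because $r>1/p$. Given $N\ge1$, keep all harmonics of the layers $n\le N$. For the layer $n=N+k$, $k\ge1$, take $\varepsilon=2^{-k}k^{-d-1}$. The total number of harmonics is at most $C2^NN^{d-1}$. Since $\beta<\rho$, the errors add up to at most $C2^{-N\rho}$ for $W_p^r$, $p>1$, and to at most $C2^{-N\rho}N^{(d-1)/2}$ for $H_p^r$. The largest $N$ for which at most $m$ harmonics are used satisfies $2^{-N}\asymp\omega_m$. This proves the upper bounds.

The lower bounds are known (see [6]); we recall the argument, which goes back to [8]. Let $U\subset L_2$ have dimension at most $m$, and put $\tau_k:=\operatorname{dist}_2(e(k\cdot x),U)^2$. Then $0\le\tau_k\le1$ and $\sum_k(1-\tau_k)\le m$. The mean square distance from $U$ of the translates of $f$ equals $\sum_k|\hat f(k)|^2\tau_k$.

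Consider the disjoint boxes
$$\Delta_s:=\{k:2^{s_j}\le k_j<2^{s_j+1},\ j=1,\dots,d\},$$
and let $n$ be minimal with $\sum_{|s|=n}|\Delta_s|\ge2m$. Then $2^{-n}\asymp\omega_m$. The mean of $\tau_k$ is at least $1/2$ over the union of these boxes, and hence over one of them.

Put $\phi_s:=2^{-n(r+1-1/p)}V_{s+\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Its Fourier coefficients are non-negative and equal $2^{-n(r+1-1/p)}$ on $\Delta_s$. By Bernstein's inequality for trigonometric polynomials, $\phi_s\in CW_p^r$, which gives the lower bound in (3). The function $\sum_{|s|=n}\phi_s\in CH_p^r$ gives the one in (4). For $W_1^r$ we use $F_r*V_{(n+1)\mathbf 1}$ instead. ∎

## 4

The progressions of Example 1 are too short to give (5). We replace them by cubes, using the Hilbert–Szemerédi argument [14] with rapidly increasing edges.

**LEMMA 5.** *Let $N$ be large, and let $D\subset\{1,\dots,N\}$ have at least $N/2$ elements. Then there are an integer $k$ with $2^k\ge C^{-1}\log N$ and a polynomial $\psi\in\mathcal T(D)$ such that*
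$$\tfrac12\|1+e(\cdot)\|_a^k\le\|\psi\|_a\le2\|1+e(\cdot)\|_a^k,\qquad1\le a\le2.$$

*Proof.* Put $m_j:=8^{2^j}$, $D_0:=D$, and $h_0:=1$. Suppose that $|D_j|\ge4N/m_j$, as is true for $j=0$. Let $T:=2^{3j+8}h_j$, and assume that $m_jT\le N$.

The translates $D_j+lT$, $0\le l<m_j$, lie in $\{1,\dots,2N\}$. By the Cauchy–Schwarz inequality, the sizes of their intersections, summed over ordered pairs of distinct indices, add up to at least
$$\frac{(m_j|D_j|)^2}{2N}-m_j|D_j|\ge4N.$$
Hence there is an integer $h_{j+1}\in[T,m_jT)$ for which $D_{j+1}:=D_j\cap(D_j-h_{j+1})$ has at least $4N/m_j^2=4N/m_{j+1}$ elements.

By induction, $m_jT\le\prod_{l\le j}2^{3l+8}m_l\le2^{C2^j}$. So the construction runs for $k$ steps, with $2^k\ge C^{-1}\log N$. For any $l_0\in D_k$, the polynomial
$$\psi(x):=e(l_0x)\prod_{j=1}^k(1+e(h_jx))$$
belongs to $\mathcal T(D)$.

Let $\phi(x):=|1+e(x)|^a$, $I_a:=\int_0^1\phi\ge1$, and $\Pi_j(x):=\prod_{l=1}^j\phi(h_lx)$. Since $0\le\phi\le4$ and $\phi$ is $8\pi$-Lipschitz, $\Pi_j$ has Lipschitz constant at most $4\pi4^jh_j$. The function $\phi(h_{j+1}x)-I_a$ has modulus at most 4 and mean zero on every interval of length $1/h_{j+1}$. Therefore
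$$\Big|\int\Pi_{j+1}-I_a\int\Pi_j\Big|\le16\pi4^jh_j/h_{j+1}\le2^{-j-1}.$$
As $\int\Pi_1=I_a$, summation gives $|I_a^{-k}\int\Pi_k-1|\le1/2$. Since $\Pi_k=|\psi|^a$, the lemma follows. ∎

*Proof of Theorem 2.* Let $|\Lambda|\le m$, and choose $n$ as in the lower bound of Theorem 1. In some box $\Delta_s$, $|s|=n$, at least half of the points lie outside $\Lambda$. The same is then true on some line of this box parallel to its longest side. That line has $N\ge2^{n/d}$ points, so $\log N\asymp\log m$.

Lemma 5, applied on this line, gives $\psi\in\mathcal T(\Delta_s\setminus\Lambda)$ with
$$\|\psi\|_{p'}/\|\psi\|_{q'}\ge2^{k\theta}/4\ge C^{-1}(\log m)^\theta.$$
Take $\varphi$ with $\|\varphi\|_p=1$ and $\int\varphi\bar\psi=\|\psi\|_{p'}$. By Bernstein's inequality, $f:=C^{-1}2^{-rn}V_{s+\mathbf 1}*\varphi$ lies in $W_p^r$. Every $g\in\mathcal T(\Lambda)$ is orthogonal to $\psi$, so
$$\|f-g\|_q\ge\frac{|\int f\bar\psi|}{\|\psi\|_{q'}}=C^{-1}2^{-rn}\frac{\|\psi\|_{p'}}{\|\psi\|_{q'}}.\tag{21}$$
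This proves (5).

For (6), let $d=1$ and write $f\in W_p^r$ as $\sum_nf_n$, with $f_n\in\mathcal T_n$ and $\|f_n\|_p\le C2^{-rn}$. Keep the terms with $n\le N$. For $n=N+k$, apply Lemma 1 on $G_n$ with $\varepsilon=2^{-k}k^{-2}$, and return to $\mathbf T$ by $E_n$. This uses at most $C2^N$ harmonics, independent of $f$. The uniform error is at most
$$C2^{-rN}N^{1/p}(\log N)^{5/p}\sum_{k\ge1}2^{-k(r-1/p)}k^C.$$
The series converges, and taking $2^N\asymp m$ gives (6). ∎

*Remarks.* (1) The exact power of the logarithm in Theorem 2 remains open. For $d=1$, $p=2$, $q=\infty$, our exponents are $\log_2(\pi/\sqrt8)=0.151\ldots$ and $1/2$. By Example 1, an upper bound with exponent $\theta_1<1/2$ would produce $m$-element subsets of $\{1,\dots,2m\}$ with no arithmetic progression longer than $C(\log m)^{2\theta_1}$. We know of no construction of such sets.

(2) For $d\ge2$, $2\le p<\infty$, and $q=\infty$, we do not decide whether the two widths have the same order. Here the Kolmogorov width itself can contain an additional factor $\sqrt{\log m}$, as it does for $p=2$ [2], and (5) is not strong enough to separate them.
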